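# ASYMPTOTIC EQUIVALENCE BETWEEN PROX-PENALIZATION METHODS AND THE CONSTRAINED FLOW UNDER UNIFORM QUALIFICATION CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attouch, Czarnecki and Peypouquet proved the weak ergodic convergence of a diagonal and a splitting prox-penalization algorithm to a zero of
$$T=A_1+\dots+A_M+N_C,$$
where the $A_m$ are maximal monotone operators on a Hilbert space and $C=\operatorname{argmin}\Psi$. We show that, for step sizes $\lambda_n$ in $\ell^2\setminus\ell^1$, the iterates follow the semigroup generated by $T$, in norm and over an infinite horizon. We keep their hypotheses, but take the maximality of $T$ and the summability condition on the penalization parameters $\beta_n$ in a uniform form. We also assume one of the following:

- each $A_m$ is a subdifferential plus an operator that is bounded on bounded sets;
- $\Psi$ grows at least quadratically and $\inf\lambda_n\beta_n>0$;
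- an interiority condition holds, and $\beta_n$ is nondecreasing with at most exponential growth.

Under these assumptions, the algorithms converge for all initial data weakly, strongly, or strongly in average if, and only if, the semigroup does. This gives strong convergence theorems that need neither strong monotonicity nor compactness. An example shows that maximality of $T$ alone is not enough, even if $T$ is strongly monotone.

## INTRODUCTION

Let $A_1,\dots,A_M$ be maximal monotone operators on a real Hilbert space $\mathcal H$, with sum $A$. Let $\Psi$ be a proper lower-semicontinuous convex function with $\min\Psi=0$, and set $C=\operatorname{argmin}\Psi$. Two methods for solving
$$Tx\ni0,\qquad T=A+N_C,\tag{1}$$
were studied in [5, Attouch, Czarnecki and Peypouquet]. They are the diagonal algorithm
$$x_n=\big(I+\lambda_n(A+\beta_n\partial\Psi)\big)^{-1}x_{n-1}\tag{2}$$
and the splitting algorithm
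$$y_n^0=x_{n-1},\qquad y_n^m=(I+\lambda_nA_m)^{-1}y_n^{m-1}\ \ (1\le m\le M),\qquad x_n=(I+\lambda_n\beta_n\partial\Psi)^{-1}y_n^M,\tag{3}$$
where $\lambda_n,\beta_n>0$. Write $\tau_n=\sum_{k\le n}\lambda_k$ and $z_n=\tau_n^{-1}\sum_{k\le n}\lambda_kx_k$.

The main result of [5] is the weak convergence of $\{z_n\}$ to a solution of (1). For $M=1$, it is also proved there that $\{x_n\}$ converges strongly if $A$ is strongly monotone, and weakly if $A$ is a subdifferential and the parameters satisfy further conditions. Two model situations suggest that more is true.

**1. Sum of maximal monotone operators.** For $\Psi=0$, (3) is the method of [23, Passty]. If the sum $A$ is maximal monotone and odd, the orbits of its semigroup converge strongly in average. Passty's theorem gives only weak convergence in average. □

**2. Linear-quadratic control.** A convex quadratic cost is minimized subject to a linear state equation, which is penalized. If there is a solution, steepest descent on the constraint space converges strongly, even for a degenerate cost. The results of [5] then give only weak convergence. □

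In both cases the relevant structure belongs to $T$. We therefore compare the algorithms with the autonomous constrained flow
$$\dot u(t)+Tu(t)\ni0,\tag{4}$$
whose semigroup we denote by $U(t)$.

For the proximal algorithm with a single operator, such comparisons go back to [24, Passty], [22, Miyadera and Kobayasi], [28, Sugimoto and Koizumi] and [19, Güler]. A general theory, including time-dependent operators, is given in [1, 2, Alvarez and Peypouquet]. The closest result for a splitting method seems to be [17, Contreras and Peypouquet], on forward-backward iterations with a cocoercive forward operator and no penalization. In (3), all the operators may be multivalued and unbounded, and the iterates need not lie in the domain of $T$.

The penalization approach of [4, Attouch and Czarnecki] and [5] has been extended in [12, Boţ and Csetnek], [9, Banert and Boţ], [18, Czarnecki, Noun and Peypouquet], [3, Attouch, Cabot and Czarnecki] and [11, Boţ, Chenchene, Csetnek and Hulett]. To our knowledge, strong convergence in this line of work relies on assumptions of strong monotonicity type, on compactness, or on an added Tikhonov term as in [27, Qu, Staudigl and Peypouquet]. Weak convergence of the unpenalized cyclic proximal method was recently proved in [26, Pischke], in Hadamard spaces, for functions with Lipschitz-type growth.

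Our main result is Theorem 3.4. Assume the uniform version $(\mathbf H^*)$ of the hypotheses of [5], one of the conditions (a), (b), (c) of Section 1.2, and $\{\lambda_n\}\in\ell^2$. Let $P$ be the projection onto $\overline{D(T)}$. Then every sequence given by (2) or (3) satisfies
$$\lim_{k\to\infty}\ \sup_{n\ge k}\ \|x_n-U(\tau_n-\tau_k)Px_k\|=0.\tag{5}$$
Under the same assumptions, the algorithms and the flow have exactly the same convergence properties (Theorem 4.1). In the classification of [5], this yields the following.

**A.** The averages $z_n$ converge *strongly* if $T$ is odd or affine (Theorem 4.2).

**B.** The sequence $\{x_n\}$ converges *strongly* if $T$, rather than $A$, is strongly monotone. The same holds if $T$ is the subdifferential of an even or quadratic function (Theorem 4.3).

**C.** The sequence $\{x_n\}$ converges weakly for any number of subdifferentials, with no regularity condition on the parameters (Theorem 4.4).

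Hypothesis $(\mathbf H^*)$ follows from the hypotheses of [5] in several standard cases, described in Section 1.2. In general it is stronger, so our theorem does not replace the ergodic theorem of [5] in its full generality. Some strengthening is unavoidable: Proposition 5.2 shows that (5) can fail under the hypotheses of [5] alone.

Section 1 contains the assumptions and the classical facts we use. Section 2 gives estimates for both algorithms, and Section 3 proves the main theorem. The convergence results are in Section 4, the examples in Section 5, and computational errors are treated in Section 6.

## 1. PRELIMINARIES

### 1.1. Semigroups and proximal sequences

Suppose $T$ is maximal monotone and $\mathcal S=T^{-1}0\neq\emptyset$. The maps $U(t)$ are nonexpansive on $\overline{D(T)}$, and the *orbits* $t\mapsto U(t)v$ are bounded and uniformly continuous.

Write $J_\mu=(I+\mu T)^{-1}$. A *proximal sequence* is a sequence $\{u_n\}_{n\ge k}$ with $u_k\in D(T)$ and $u_n=J_{\lambda_n}u_{n-1}$ for $n>k$. Choose $w_k\in Tu_k$ and set $w_n=(u_{n-1}-u_n)/\lambda_n\in Tu_n$. Monotonicity gives $\langle w_{n-1}-w_n,w_n\rangle\ge0$, so $\|w_n\|$ is nonincreasing. The inequality of [21, Kobayashi] gives
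$$\|u_n-U(\tau_n-\tau_j)u_j\|\le\|w_k\|\Big(\sum_{i=j+1}^n\lambda_i^2\Big)^{1/2}\qquad(n\ge j\ge k).\tag{6}$$

We use the following classical results, surveyed in [25, Peypouquet and Sorin]. Here $\Gamma_0(\mathcal H)$ is the set of proper lower-semicontinuous convex functions, and $F\in\Gamma_0(\mathcal H)$.

- **(F1)** Every orbit converges weakly in average to a point of $\mathcal S$ [8, Baillon and Brézis]. It converges strongly in average if $T$ is odd [7, Baillon].
- **(F2)** Every orbit converges strongly if $T$ is strongly monotone, if $\mathcal S$ has nonempty interior, or if $T=\partial F$ and the bounded subsets of the sublevel sets of $F$ are relatively compact [13, Chapter III]. The same holds if $T=\partial F$ with $F$ even [16, Bruck].
- **(F3)** If $T=\partial F$ and $\sum\lambda_n=\infty$, every proximal sequence converges weakly to a point of $\mathcal S$ [15, Brézis and Lions].

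### 1.2. Standing assumptions

Set $d(x)=\operatorname{dist}(x,C)$. For $0<\gamma\le\infty$, write $T_\gamma=A+\gamma\partial\Psi$ and $J^\gamma_\mu=(I+\mu T_\gamma)^{-1}$, with the convention $\infty\,\partial\Psi=N_C$. Thus $T_\infty=T$.

A *decomposition* of $w\in T_\gamma u$ is a family $v_1,\dots,v_{M+1}$ with sum $w$ such that $v_m\in A_mu$ for $m\le M$ and $p:=v_{M+1}\in\gamma\partial\Psi(u)$. Its *size* is $\nu=\sum_{m=1}^{M+1}\|v_m\|$. Finally, let
$$\omega(R,\beta)=\sup_{x\in\mathcal H}\{R\,d(x)-\beta\Psi(x)\}\in[0,+\infty].$$
This quantity is nondecreasing in $R$ and nonincreasing in $\beta$.

Hypothesis $(\mathbf H^*)$ consists of four conditions.

- $(H_1)$ The set $\mathcal S$ is nonempty.
- $(H_2^*)$ The operator $T$ is maximal monotone. For each ball $\mathbb B$ there is $\kappa$ such that every $w\in Tu$ with $u\in\mathbb B$ has a decomposition of size at most $\kappa(1+\|w\|)$.
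- $(H_3)$ $\sum\lambda_n=\infty$. For algorithm (3), also $\sum\lambda_n^2<\infty$.
- $(H_4^*)$ For each $R>0$ there is $k$ such that $\sum_{n>k}\lambda_n\omega(R,\beta_n)<\infty$.

Conditions $(H_1)$ and $(H_3)$ are those of the ergodic theorems of [5]. We comment on the other two.

**On $(H_4^*)$.** Let $\Psi^*$ be the Fenchel conjugate of $\Psi$ and $\sigma_C$ the support function of $C$. Condition $(H_4)$ of [5] requires
$$\sum_n\lambda_n\beta_n\,[\Psi^*-\sigma_C](p/\beta_n)<\infty\qquad\text{for each }p\in\operatorname{ran}N_C.$$
Now $R\,d(x)$ is the maximum of $\langle p,x\rangle-\sigma_C(p)$ over all $p\in\operatorname{ran}N_C$ with $\|p\|\le R$. Hence $\omega(R,\beta)$ is the supremum of $\beta[\Psi^*-\sigma_C](p/\beta)$ over the same $p$, and $(H_4^*)$ is a uniform form of $(H_4)$. Three cases are worth noting.

- If $\Psi$ is a function of $d$, then $[\Psi^*-\sigma_C](p)$ depends only on $\|p\|$ for $p\in\operatorname{ran}N_C$. So $(H_4)$ implies $(H_4^*)$.
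- If $\Psi\ge\frac\theta2d^2$ with $\theta>0$, then $\omega(R,\beta)\le R^2/(2\theta\beta)$. So $\sum\lambda_n/\beta_n<\infty$ implies $(H_4^*)$.
- If $\Psi(x)=\frac12\|\mathcal Lx-b\|^2$ with $\mathcal L\ne0$ bounded and linear, then $(H_4)$ forces $\mathcal L^*$ to have closed range and $\sum\lambda_n/\beta_n<\infty$. By the preceding case, it implies $(H_4^*)$.

**On $(H_2^*)$.** Condition $(H_2)$ of [5] requires only that $T$ be maximal. The usual qualification conditions for maximality also give the bound in $(H_2^*)$. To state them, set
$$E=\bigcup_{t>0}t\,\big\{(\zeta_1-\zeta_0,\dots,\zeta_M-\zeta_0):\ \zeta_m\in D(A_m),\ \zeta_0\in C\big\}\subset\mathcal H^M.$$
For example, $E=\mathcal H^M$ when the operators $A_m$ have full domain.

**Lemma 1.1.**

i) *If $E$ is a closed subspace, then $(H_2^*)$ holds.*

ii) *If $E=\mathcal H^M$, then every $T_\gamma$ is maximal monotone and satisfies the bound in $(H_2^*)$, with $\kappa$ independent of $\gamma$.*

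iii) *If $C$ and the graphs of the $A_m$ are affine, then maximality of $T$ implies $(H_2^*)$.*

*Proof.* We use the sum theorem [10, Theorem 25.3]: if $X,Y$ are maximal monotone, $\mathcal L$ is bounded and linear, and the cone generated by $D(Y)-\mathcal L D(X)$ is a closed subspace, then $X+\mathcal L^*Y\mathcal L$ is maximal monotone. Take $X=\gamma\partial\Psi$, $Y=A_1\times\dots\times A_M$ and $\mathcal Lx=(x,\dots,x)$. This gives the maximality claimed in i) and ii).

The bound comes from a uniform boundedness argument, of the kind used for sum theorems (see [6, Attouch, Riahi and Théra]). Fix $\zeta_m^*\in A_m\zeta_m$ and $\zeta_0\in C$. Every decomposition of $w\in T_\gamma u$ satisfies $\langle p,u-\zeta_0\rangle\ge0$, so
$$\sum_{m=1}^M\langle v_m,\zeta_m-\zeta_0\rangle=\sum_{m=1}^M\langle v_m,\zeta_m-u\rangle+\langle w-p,u-\zeta_0\rangle\le\sum_{m=1}^M\langle\zeta_m^*,\zeta_m-u\rangle+\langle w,u-\zeta_0\rangle .$$
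Consider all the vectors $(v_1,\dots,v_M)/(1+\|w\|)$ obtained with $u\in\mathbb B$ and $0<\gamma\le\infty$. As linear functionals, they are bounded above at each point of the subspace $E$. By the Banach–Steinhaus theorem, their projections onto $E$ are bounded. Since $\|p\|\le\|w\|+\sum_{m\le M}\|v_m\|$, this proves ii).

For i), let $\gamma=\infty$ and let $(n_1,\dots,n_M)$ be the projection of $(v_1,\dots,v_M)$ onto $E^\perp$. Then $\langle n_m,\cdot\rangle$ is constant on $D(A_m)$, and $\langle\sum n_m,\cdot\rangle$ is constant on $C$. By maximality, $v_m-n_m\in A_mu$ and $p+\sum n_m\in N_C(u)$. This decomposition has the required size.

For iii), the tuples $(u,v_1,\dots,v_{M+1})$ with $v_m\in A_mu$ and $v_{M+1}\in N_C(u)$ form a closed affine space. By Minty's theorem, $(u,v)\mapsto u+\sum v_m$ maps it onto $\mathcal H$. By the open mapping theorem, each $f$ has a preimage of norm at most $c(1+\|f\|)$, for a fixed $c$. If $f=u+w$ with $w\in Tu$, the first component of this preimage is $J_1f=u$, and the others form a decomposition of $w$. ∎

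The main theorem also requires **one** of the following conditions.

**(a)** For each $m$, $A_m=\partial\Phi_m+G_m$, where $\Phi_m\in\Gamma_0(\mathcal H)$ and $G_m:\mathcal H\rightrightarrows\mathcal H$ maps bounded sets to bounded sets.

**(b)** $\Psi\ge\frac\theta2d^2$ for some $\theta>0$, $\inf\lambda_n\beta_n>0$, and $\sum\lambda_n/\beta_n<\infty$.

**(c)** $E=\mathcal H^M$, the sequence $\{\lambda_n\}$ is bounded, and $0\le\beta_{n+1}-\beta_n\le K\lambda_n\beta_n$ for some $K$ and all large $n$.

Condition (a) does not restrict the parameters, and (b) does not restrict the operators. The last requirement in (b) follows from the second when $\{\lambda_n\}\in\ell^2$. The upper bound in (c) is hypothesis (G) of [5]. The requirements of (c) on the parameters hold for $\lambda_n=n^{-a}$ and $\beta_n=n^b$ with $0\le a\le1$ and $b\ge0$.

### 1.3. A tool for transferring convergence

We consider four *modes* of convergence of a bounded curve as $t\to\infty$: weak, strong, weak in average and strong in average. All four are invariant under time shifts.

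A sequence $\{x_n\}$ is identified with the curve equal to $x_n$ on $(\tau_{n-1},\tau_n]$. On that interval, the time average of the curve lies on the segment $[z_{n-1},z_n]$. Convergence in average therefore means convergence of $\{z_n\}$.

The next argument comes from [24] and [2].

**Lemma 1.2.** *Fix a mode and a bounded curve $x$. Suppose that for each $\varepsilon>0$ there is a bounded curve $u_\varepsilon$ that converges in this mode to some $l_\varepsilon$ and satisfies $\limsup_{t\to\infty}\|x(t)-u_\varepsilon(t)\|\le\varepsilon$. Then $x$ converges in this mode, and its limit is the strong limit of $l_\varepsilon$ as $\varepsilon\to0$.*

*Proof.* The time averages satisfy the same inequality, so it suffices to treat weak and strong convergence. By weak lower-semicontinuity of the norm, $\|l_\varepsilon-l_{\varepsilon'}\|\le\varepsilon+\varepsilon'$. Hence $l_\varepsilon\to l$ with $\|l_\varepsilon-l\|\le\varepsilon$. In the weak case we get $\limsup|\langle x(t)-l,h\rangle|\le2\varepsilon\|h\|$ for all $h$. In the strong case we get $\limsup\|x(t)-l\|\le2\varepsilon$. ∎

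## 2. ESTIMATES FOR THE TWO ALGORITHMS

Hypothesis $(\mathbf H^*)$ is assumed throughout Sections 2 and 3. A *run* is a sequence satisfying (2) or (3), started at any index and any point. Runs of (3) always exist, and runs of (2) exist when the operators $T_{\beta_n}$ are maximal.

For either algorithm, set $y_n^{M+1}=x_n$. There are $a_n^m\in A_my_n^m$ for $m\le M$, and $q_n:=a_n^{M+1}\in\beta_n\partial\Psi(x_n)$, such that
$$x_{n-1}-x_n=\lambda_n\sum_{m=1}^{M+1}a_n^m .$$
For (2), we take $y_n^m=x_n$ for all $m\ge1$. For (3), $\lambda_na_n^m=y_n^{m-1}-y_n^m$. Define
$$V_n=\Big\|\sum_{m=1}^{M+1}a_n^m\Big\|,\quad\eta_n=0\quad\text{for (2)};\qquad\quad V_n=\sum_{m=1}^{M+1}\|a_n^m\|,\quad\eta_n=M\lambda_n^2\quad\text{for (3)}.$$
In both cases $\sum\eta_n<\infty$, and $\|y_n^m-x_n\|\le\lambda_nV_n$ for $m\ge1$.

The basic estimates of [5] compare a run with a fixed point. In the next lemma, the comparison point moves by a proximal step.

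**Lemma 2.1.** *Let $w\in T_\gamma u$ have a decomposition $(v_m)$ of size $\nu$, and set $u'=u+\lambda_nw$. Then*
$$\|x_n-u\|^2+2\lambda_n\Delta_n+2\lambda_n\langle q_n-p,x_n-u\rangle+\lambda_n^2Z_n\le\|x_{n-1}-u'\|^2+\eta_n\nu^2,\tag{7}$$
*where $\Delta_n=\sum_{m=1}^M\langle a_n^m-v_m,y_n^m-u\rangle\ge0$ and*
$$Z_n=\Big\|\sum_{m=1}^{M+1}a_n^m-w\Big\|^2\ \text{ for (2)},\qquad Z_n=\sum_{m=1}^{M+1}\Big\|a_n^m-\sum_{j\ge m}v_j\Big\|^2\ \text{ for (3)}.$$
*Moreover,*
$$\langle q_n-p,x_n-u\rangle\ge\beta_n\Psi(x_n)-\nu\,d(x_n)\ge-\omega(\nu,\beta_n)\qquad\text{if }\gamma=\infty,\tag{8}$$
$$\langle q_n-p,x_n-u\rangle\ge-\gamma\Psi(x_n)\qquad\text{if }\beta_n\le\gamma<\infty.\tag{9}$$

*Proof.* For (2), expand the squared norm of $x_{n-1}-u'=(x_n-u)+\lambda_n\sum_m(a_n^m-v_m)$.

For (3), set $t_m=\lambda_n\sum_{j>m}v_j$ and $e_m=y_n^m-u-t_m$ for $0\le m\le M+1$. Then $e_0=x_{n-1}-u'$ and $e_{M+1}=x_n-u$. Also $e_{m-1}=e_m+\delta_m$, where $\delta_m=\lambda_n(a_n^m-v_m)$. Hence
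$$\|e_{m-1}\|^2-\|e_m\|^2=2\langle\delta_m,y_n^m-u\rangle+\|\delta_m-t_m\|^2-\|t_m\|^2 .$$
Sum over $1\le m\le M+1$. Since $t_{M+1}=0$ and $\|t_m\|\le\lambda_n\nu$, we obtain (7).

Next, $\langle q_n,x_n-u\rangle\ge\beta_n(\Psi(x_n)-\Psi(u))$. If $\gamma=\infty$, then $\Psi(u)=0$ and $\langle p,x_n-u\rangle\le\|p\|\,d(x_n)$, which gives (8). If $\gamma<\infty$, then $\langle p,x_n-u\rangle\le\gamma(\Psi(x_n)-\Psi(u))$, which gives (9). ∎

From now on, fix $\bar u\in\mathcal S$ and a decomposition $(\bar v_m)$ of $0\in T\bar u$, of size $\bar\nu$. Let $\bar\Delta_n$ and $\bar Z_n$ be the corresponding quantities in Lemma 2.1.

**Corollary 2.2.** *Every run is bounded and has the following properties.*

i) $\sum\lambda_n\big[\bar\Delta_n+\beta_n\Psi(x_n)+d(x_n)\big]<\infty$. *In particular, $\liminf[\bar\Delta_n+d(x_n)]=0$.*

ii) $\sum\lambda_n^2V_n^2<\infty$. *In particular, $\lambda_nV_n\to0$ and the points $y_n^m$ are bounded.*

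iii) *Let $s_n>0$ be summable with $s_n=O(\lambda_n^2)$, and set $\mu_k=(\sum_{n\ge k}s_n)^{1/2}$. Then $\liminf\mu_kV_k=0$.*

*Proof.* Apply (7) and (8) with $u=u'=\bar u$. Since $2\beta_n\Psi-2\bar\nu d\ge\beta_n\Psi+d-\omega(2\bar\nu+1,\beta_n)$, we get
$$\begin{aligned}\|x_n-\bar u\|^2+\lambda_n\big[2\bar\Delta_n+\beta_n\Psi(x_n)+d(x_n)\big]&+\lambda_n^2\bar Z_n\\&\le\|x_{n-1}-\bar u\|^2+\eta_n\bar\nu^2+\lambda_n\omega(2\bar\nu+1,\beta_n).\end{aligned}\tag{10}$$
Summing from a large index gives boundedness, i), and $\sum\lambda_n^2\bar Z_n<\infty$.

For (2), $V_n^2=\bar Z_n$. For (3), $\|a_n^m\|\le\bar Z_n^{1/2}+\bar\nu$ and $\{\lambda_n\}\in\ell^2$. This proves ii).

Part iii) is the Abel–Dini argument. Since $\mu_n\le\mu_k$ for $n\ge k$,
$$\inf_{n\ge k}\mu_n^2V_n^2\le\mu_k^2\inf_{n\ge k}V_n^2\le\sum_{n\ge k}s_nV_n^2,$$
and the last sum tends to $0$ by ii). ∎

**Corollary 2.3.** *Let $\mathbb B$ be a closed ball centered at $\bar u$, with constant $\kappa$ in $(H_2^*)$. Let $\{u_n\}_{n\ge k}$ be a proximal sequence with $u_k\in\mathbb B$ and $w_k\in Tu_k$, and let $R\ge\kappa(1+\|w_k\|)$. Then*
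$$\sup_{n\ge k}\|x_n-u_n\|^2\le\|x_k-u_k\|^2+\Theta_k(R),\qquad\Theta_k(R)=\sum_{n>k}\big[R^2\eta_n+2\lambda_n\omega(R,\beta_n)\big].\tag{11}$$
*For fixed $R$, $\Theta_k(R)\to0$ as $k\to\infty$.*

*Proof.* The resolvents of $T$ leave $\mathbb B$ invariant, and $\|w_n\|\le\|w_k\|$. So each $w_n$ has a decomposition of size at most $R$. Apply (7) and (8) with $u=u_n$ and $u'=u_{n-1}$, and sum. The last claim follows from $(H_3)$ and $(H_4^*)$. ∎

## 3. ASYMPTOTIC EQUIVALENCE

We call a run *shadowed* if, for each $\varepsilon>0$, there is a proximal sequence $\{u_n\}_{n\ge k}$ with $\sup_{n\ge k}\|x_n-u_n\|\le\varepsilon$.

In view of (11), we need a point $u_k$ close to $x_k$ at which $T$ is not too large. We take $u_k=J_\mu x_k$. The difficulty is to choose $k$ and $\mu$ together.

### 3.1. Distance from the iterates to their resolvents

Fix a run. Let $\mathbb B$ be the closed ball with center $\bar u$ and radius $\rho=\sup_n\|x_n-\bar u\|+\bar\nu+1$. Let $\kappa$ be its constant, chosen independent of $\gamma$ if $E=\mathcal H^M$. The letter $c$ denotes constants that may depend on the data and on the run, but not on $k$, $\mu$ or $L$.

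**Lemma 3.1.** *Let $0<\mu\le1$, and let $k$ be any index after the initial one.*

i) $\|x_k-J_\mu x_k\|^2\le c\,[\lambda_kV_k+\mu V_k+d(x_k)]$.

ii) *If* (a) *holds, then* $\|x_k-J_\mu x_k\|^2\le c\,[\lambda_kV_k+\mu(1+\bar\Delta_k)+d(x_k)]$.

iii) *If $E=\mathcal H^M$, $L\ge1$ and $\gamma=L\beta_k$, then* $\|x_k-J^\gamma_\mu x_k\|^2\le cL\,[\lambda_kV_k+\mu(1+V_k)]$.

*Proof.* Set $u=J_\mu^\gamma x_k$, with $\gamma=\infty$ in i) and ii). Since $\bar v_1+\dots+\bar v_M\in T_\gamma\bar u$, nonexpansiveness of the resolvent gives
$$\|u-\bar u\|\le\|x_k-\bar u\|+\mu\bar\nu\le\rho-1.\tag{12}$$
So $w=(x_k-u)/\mu\in T_\gamma u$ has a decomposition with $\mu\nu\le\kappa(\mu+\|x_k-u\|)\le c$. From $\|x_k-u\|^2=\mu\langle w,x_k-u\rangle$ we get
$$\|x_k-u\|^2\le c\lambda_kV_k+\mu\sum_{m=1}^M\langle v_m,y_k^m-u\rangle+\mu\langle p,x_k-u\rangle.\tag{13}$$
For both algorithms, the definition of $V_k$ gives
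$$\sum_{m=1}^M\langle a_k^m,y_k^m-\zeta\rangle+\langle q_k,x_k-\zeta\rangle\le cV_k\qquad\text{for all }\zeta\in\mathbb B.\tag{14}$$
By monotonicity, $\langle v_m,y_k^m-u\rangle\le\langle a_k^m,y_k^m-u\rangle$. Combining (13) with (14) for $\zeta=u$ therefore yields
$$\|x_k-u\|^2\le c(\lambda_k+\mu)V_k-\mu\langle q_k-p,x_k-u\rangle .$$

If $\gamma=\infty$, the last term is at most $\mu\nu\,d(x_k)\le c\,d(x_k)$ by (8). This proves i).

If $\gamma=L\beta_k$, it is at most $\mu L\beta_k\Psi(x_k)$ by (9). Using (14) with $\zeta=\bar u$, and monotonicity, we find
$$\beta_k\Psi(x_k)\le\langle q_k,x_k-\bar u\rangle\le cV_k-\sum_{m=1}^M\langle\bar v_m,y_k^m-\bar u\rangle\le c(1+V_k).$$
This proves iii).

For ii) we use three-point monotonicity, as in [14, Brézis and Haraux]. Fix $m\le M$ and write $y=y_k^m$. Let $v'\in\partial\Phi_m(u)$, $a'\in\partial\Phi_m(y)$ and $\bar v'\in\partial\Phi_m(\bar u)$ be the subgradient parts of $v_m$, $a_k^m$ and $\bar v_m$. Then
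$$\langle v',y-u\rangle\le\Phi_m(y)-\Phi_m(u)\le\langle a',y-\bar u\rangle+\langle\bar v',\bar u-u\rangle=\langle a'-\bar v',y-\bar u\rangle+\langle\bar v',y-u\rangle .$$
The three points lie in a fixed bounded set, on which $G_m$ is bounded. Hence
$$\langle v_m,y-u\rangle\le\langle a_k^m-\bar v_m,y-\bar u\rangle+c .$$
Sum over $m$, insert the result in (13), and use $\mu\langle p,x_k-u\rangle\le c\,d(x_k)$. ∎

**Corollary 3.2.** *A run is shadowed if* (a) *holds, or if $\{V_n\}$ is bounded.*

*Proof.* In either case, Lemma 3.1 and Corollary 2.2 give $\liminf_k\|x_k-J_\mu x_k\|^2\le c\mu$ for all $\mu\in(0,1]$. Fix $\mu$ with $c\mu<\varepsilon^2$. Apply (11) with
$$u_k=J_\mu x_k,\qquad w_k=(x_k-u_k)/\mu,\qquad R=\kappa(1+2\rho/\mu).$$
Since $R$ does not depend on $k$, the right-hand side of (11) is less than $\varepsilon^2$ for some large $k$. ∎

### 3.2. Smoothing the penalization parameters

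Under (c), we shall compare the given run with an auxiliary run of (2) whose velocities are bounded. This requires penalization parameters with controlled second differences.

**Lemma 3.3.** *Let $\{\lambda_n\}$ be bounded, and let $0\le\beta_{n+1}-\beta_n\le K\lambda_n\beta_n$ for $n\ge k$. There are $L\ge1$, depending only on $K$ and $\sup\lambda_n$, and a sequence $\{\gamma_n\}_{n\ge k}$ with $\gamma_k=\gamma_{k+1}=L\beta_k$, such that the slopes $g_n=(\gamma_n-\gamma_{n-1})/\lambda_n$ satisfy*
$$\beta_n\le\gamma_n\le L\beta_n,\qquad g_n\ge0,\qquad g_{n+1}-g_n\le L\lambda_n\beta_n\qquad(n>k).$$

*Proof.* Set $\Lambda=\max\{1,\sup\lambda_n\}$, $h_n=\lambda_n/\Lambda$, $\alpha=1+K\Lambda$ and $L=\alpha^2$. Note that $1-h_n+\alpha h_n=1+K\lambda_n$. Define $b_k=\gamma_k=L\beta_k$ and
$$b_{n+1}=(1-h_n)b_n+h_nL\beta_n,\qquad\gamma_{n+1}=(1-h_{n+1})\gamma_n+h_{n+1}b_{n+1}.$$
Then $b_{k+1}=\gamma_{k+1}=L\beta_k$.

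We claim that $\alpha\beta_n\le b_n\le L\beta_n$. This holds for $n=k$. If it holds for $n$, then
$$b_n\le b_{n+1}\le L\beta_n\le L\beta_{n+1},\qquad\alpha\beta_{n+1}\le\alpha(1+K\lambda_n)\beta_n\le b_{n+1}\le(1+K\lambda_n)b_n .$$
So the claim and these inequalities hold for all $n\ge k$.

Likewise, $b_{n+1}/\alpha\le\gamma_n\le b_{n+1}$ holds for $n=k$. If it holds for $n$, then
$$\gamma_n\le\gamma_{n+1}\le b_{n+1}\le b_{n+2},\qquad\gamma_{n+1}\ge(1+K\lambda_{n+1})b_{n+1}/\alpha\ge b_{n+2}/\alpha .$$
It follows that $\beta_n\le\gamma_n\le L\beta_n$ and $g_n\ge0$.

Finally, $g_n=(b_n-\gamma_{n-1})/\Lambda$, so $g_{n+1}-g_n\le(b_{n+1}-b_n)/\Lambda\le L\lambda_n\beta_n$. ∎

### 3.3. The main theorem

**Theorem 3.4.** *Assume $(\mathbf H^*)$ and one of* (a), (b), (c). *Then every run of* (2) *or* (3) *is shadowed, and*
$$\lim_{k\to\infty}\ \sup_{n>k}\ \|x_n-J_{\lambda_n}\cdots J_{\lambda_{k+1}}x_k\|=0.\tag{15}$$
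*If $\{\lambda_n\}\in\ell^2$, which is always assumed for* (3), *then* (5) *holds.*

*Proof.* Under (a), the run is shadowed by Corollary 3.2.

*Case* (b). The sequence $s_n=\eta_n+\lambda_n/\beta_n$ is summable and is $O(\lambda_n^2)$. By Corollary 2.2 iii), $\mu_kV_k\to0$ along a subsequence. By Corollary 2.2 i) and (b), $d(x_k)\to0$. Lemma 3.1 i) then shows that
$$r_k:=\|x_k-J_{\mu_k}x_k\|\to0$$
along this subsequence.

Apply (11) with $u_k=J_{\mu_k}x_k$ and $R=\kappa(1+r_k/\mu_k)$. Since $\omega(R,\beta)\le R^2/(2\theta\beta)$, we have $\Theta_k(R)\le(1+\theta^{-1})R^2\mu_k^2$. Therefore
$$\sup_{n\ge k}\|x_n-u_n\|^2\le r_k^2+(1+\theta^{-1})\kappa^2(\mu_k+r_k)^2 .$$
The right-hand side tends to $0$ along the subsequence, so the run is shadowed.

*Case* (c). Take $s_n=\eta_n+2^{-n}\lambda_n^2$ in Corollary 2.2 iii), and a subsequence along which $\mu_kV_k\to0$. For each large $k$ in it, take $\{\gamma_n\}_{n\ge k}$ from Lemma 3.3 and define
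$$\xi_k=J_{\mu_k}^{\gamma_k}x_k,\quad w_k=\frac{x_k-\xi_k}{\mu_k};\qquad\xi_n=J_{\lambda_n}^{\gamma_n}\xi_{n-1},\quad w_n=\frac{\xi_{n-1}-\xi_n}{\lambda_n}\quad(n>k).$$
These points exist by Lemma 1.1 ii), and $w_n\in T_{\gamma_n}\xi_n$ for $n\ge k$. By Lemma 3.1 iii), $r_k:=\|x_k-\xi_k\|\to0$ along the subsequence.

The sequence $\{\xi_n\}$ is a run of (2) with penalization parameters $\gamma_n\ge\beta_n$, so $(\mathbf H^*)$ holds for it. Take $k$ so large that $\sum_{n>k}\lambda_n\omega(2\bar\nu+1,\beta_n)\le1$. Then (10), applied to this run, and (12) give
$$\xi_n\in\mathbb B\quad(n\ge k),\qquad\sum_{n>k}\lambda_n\gamma_n\Psi(\xi_n)\le\rho^2.\tag{16}$$

We now bound its velocities. Monotonicity of $A$ and the subgradient inequality for $\Psi$ give
$$\langle w_{n+1}-w_n,\xi_{n+1}-\xi_n\rangle\ge(\gamma_{n+1}-\gamma_n)\big(\Psi(\xi_{n+1})-\Psi(\xi_n)\big).$$
Divide by $\lambda_{n+1}$ and use $\xi_{n+1}-\xi_n=-\lambda_{n+1}w_{n+1}$. With $g_k:=0$, we obtain
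$$\tfrac12\|w_{n+1}\|^2+g_{n+1}\Psi(\xi_{n+1})\le\tfrac12\|w_n\|^2+g_n\Psi(\xi_n)+(g_{n+1}-g_n)\Psi(\xi_n).$$
The last term vanishes for $n=k$, and is at most $L\lambda_n\gamma_n\Psi(\xi_n)$ for $n>k$. By (16), $\|w_n\|^2\le\|w_k\|^2+2L\rho^2$. Thus
$$\|w_n\|\le r_k/\mu_k+\rho\sqrt{2L}\qquad(n\ge k).\tag{17}$$

Apply (7) and (9) to the original run, with $u=\xi_n$, $u'=\xi_{n-1}$ and $\gamma=\gamma_n$. Lemma 1.1 ii) and (17) bound the sizes of the decompositions, and $\sum_{n>k}\eta_n\le\mu_k^2$. Summation gives
$$\sup_{n\ge k}\|x_n-\xi_n\|^2\le r_k^2+\kappa^2\big(r_k+(1+\rho\sqrt{2L})\mu_k\big)^2+2L\sum_{n>k}\lambda_n\beta_n\Psi(x_n).$$
The right-hand side tends to $0$ along the subsequence. Each auxiliary run $\{\xi_n\}$ is shadowed, by (17) and Corollary 3.2. Hence $\{x_n\}$ is shadowed.

*Conclusion.* Given $\varepsilon>0$, let $\{u_n\}_{n\ge k}$ be a proximal sequence within $\varepsilon$ of the run, and let $w\in Tu_k$. For $n>j\ge k$, nonexpansiveness gives
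$$\|x_n-J_{\lambda_n}\cdots J_{\lambda_{j+1}}x_j\|\le\|x_n-u_n\|+\|u_j-x_j\|\le2\varepsilon .$$
This proves (15). Since $\|u_j-Px_j\|\le\varepsilon$, inequality (6) gives, for $n\ge j\ge k$,
$$\|x_n-U(\tau_n-\tau_j)Px_j\|\le2\varepsilon+\|w\|\Big(\sum_{i>j}\lambda_i^2\Big)^{1/2}.$$
If $\{\lambda_n\}\in\ell^2$, let $j\to\infty$ and then $\varepsilon\to0$ to obtain (5). ∎

## 4. CONVERGENCE OF THE ALGORITHMS

**Theorem 4.1.** *Assume $(\mathbf H^*)$, $\{\lambda_n\}\in\ell^2$ and one of* (a), (b), (c). *Fix one of the two algorithms; for* (2), *assume that the operators $T_{\beta_n}$ are maximal. For each of the four modes, the following are equivalent:*

i) *every orbit of* (4) *converges in this mode;*

ii) *every run, from any starting index and point, converges in this mode.*

*The limits belong to $\mathcal S$.*

*Proof.* Assume i). Orbits are uniformly continuous and $\lambda_n\to0$. So (5) shows that the curve $x(t)$ associated with a run satisfies
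$$\limsup_{t\to\infty}\|x(t)-U(t-\tau_k)Px_k\|\le\varepsilon$$
for large $k$. Lemma 1.2 gives ii). The same argument and (F1) show that every run converges weakly in average to a point of the closed set $\mathcal S$. A limit in any other mode must coincide with that point.

Assume ii). Take $w\in Tv$, and consider the run started at index $k$ from $x_k=v$. Apply (11) with $u_k=v$, and then (6). For some $R$ independent of $k$,
$$\sup_{n\ge k}\|x_n-U(\tau_n-\tau_k)v\|\le\Theta_k(R)^{1/2}+\|w\|\Big(\sum_{n>k}\lambda_n^2\Big)^{1/2}.$$
The right-hand side tends to $0$ as $k\to\infty$. Lemma 1.2, applied with the shifted curves $x(\tau_k+\cdot)$ of these runs, shows that $U(\cdot)v$ converges. Nonexpansiveness and Lemma 1.2 extend this to all $v\in\overline{D(T)}$. ∎

### 4.1. Strong ergodic convergence

**Theorem 4.2** (Type **A**). *Under the assumptions of Theorem 4.1, suppose that $T(a+\cdot)$ is odd for some $a\in\mathcal H$. This is the case if the graph of $T$ is affine. Then $\{z_n\}$ converges strongly to a point of $\mathcal S$.*

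*Proof.* Translate $a$ to the origin, and apply (F1) and Theorem 4.1. If the graph of $T$ is affine, take $a=\bar u$. ∎

### 4.2. Strong convergence

**Theorem 4.3** (Type **B**). *Under the assumptions of Theorem 4.1, every run converges strongly to a point of $\mathcal S$ in each of the following cases:*

i) *$T$ is strongly monotone;*

ii) *$\mathcal S$ has nonempty interior;*

iii) *$T=\partial F$ with $F\in\Gamma_0(\mathcal H)$, and $F(a+\cdot)$ is even for some $a$;*

iv) *$T=\partial F$ with $F\in\Gamma_0(\mathcal H)$, and the bounded subsets of the sublevel sets of $F$ are relatively compact.*

*Proof.* Apply (F2) and Theorem 4.1, after a translation in case iii). ∎

These four conditions concern only $T$. The individual operators and the function $\Psi$ need no symmetry, compactness or strong monotonicity. Case iii) covers any continuous convex quadratic function restricted to a closed affine set, since such a function is even about each of its minimizers.

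### 4.3. Weak convergence for subdifferentials

**Theorem 4.4** (Type **C**). *Assume $(\mathbf H^*)$, and let $A_m=\partial\Phi_m$ with $\Phi_m\in\Gamma_0(\mathcal H)$. Then every run of* (2) *or* (3) *converges weakly to a minimizer of $\Phi_1+\dots+\Phi_M$ over $C$.*

*Proof.* Let $F=\sum\Phi_m+\delta_C$, where $\delta_C$ is the indicator function of $C$. We have $T\subset\partial F$, so $T=\partial F$ by maximality. Condition (a) holds, so the run is shadowed. Apply (F3) and Lemma 1.2. ∎

## 5. EXAMPLES

### 5.1. Prox-projection and Passty's method

Take $\Psi=\delta_C$. The last step of (3) is the projection onto $C$, whatever the value of $\beta_n$, so we may set $\beta_n=1/\lambda_n$. Then $\omega=0$, and (b) holds for $\{\lambda_n\}\in\ell^2$. Theorems 3.4 and 4.1 give the following result, which covers Passty's method when $C=\mathcal H$.

**Corollary 5.1.** *Let $A_1,\dots,A_M$ be maximal monotone. Suppose that $E$ is a closed subspace, $\mathcal S\ne\emptyset$ and $\{\lambda_n\}\in\ell^2\setminus\ell^1$. Then* (5) *and the conclusions of Theorem 4.1 hold for*
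$$x_n=P_C(I+\lambda_nA_M)^{-1}\cdots(I+\lambda_nA_1)^{-1}x_{n-1}.$$

The qualification condition cannot be replaced by the maximality of $T$.

**Proposition 5.2.** *There are a closed hyperplane $C\subset\ell^2$, a maximal monotone operator $A$ and steps $\{\lambda_n\}\in\ell^2\setminus\ell^1$ with the following properties.*

i) *$A+N_C=I+N_C$. In particular, $T$ is maximal and strongly monotone.*

ii) *Some sequence $x_n=P_C(I+\lambda_nA)^{-1}x_{n-1}$ does not converge strongly.*

*Proof.* We start from the example of [20, Hundal]. It provides a unit vector $e$, a closed convex cone $Q$ with $\langle e,y\rangle>0$ for all $y\in Q\setminus\{0\}$, and a point $x_0$ with the following property. For $C=e^\perp$, the alternating projections $y_n=P_Qx_{n-1}$ and $x_n=P_Cy_n$ converge to $0$ weakly but not strongly. In particular $y_n\neq0$, so $\langle e,y_n\rangle>0$ for all $n$.

Since $Q$ is a cone,
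$$\|x_{n-1}\|^2=\|y_n\|^2+\|x_{n-1}-y_n\|^2\ge\|x_n\|^2+\|x_{n-1}-y_n\|^2 .$$
Thus $\sum\|x_{n-1}-y_n\|^2<\infty$. We can therefore choose $\{\lambda_n\}\in\ell^2$ with $\lambda_n\ge1/n$ such that $a_n=(x_{n-1}-y_n)/\lambda_n\to0$. Note that $a_n\in N_Q(y_n)$ and $\langle a_n,y_n\rangle=0$.

For $u\in C$,
$$\langle a_n-u,y_n-u\rangle=\|u\|^2-\langle a_n+y_n,u\rangle .$$
This vanishes if $u=0$, and is positive for all large $n$ if $u\neq0$. Hence there is a number $R(u)\ge0$ such that
$$\langle a_n-u,y_n-u\rangle+R(u)\langle e,y_n\rangle\ge0\qquad\text{for all }n.$$

Each of the sets $\{(y_n,a_n):n\ge1\}$ and $\{(u,u-R(u)e):u\in C\}$ is monotone. The last inequality says that their union is monotone too. Let $A$ be a maximal monotone extension of this union.

Since $N_C(u)=\mathbb Re$ on $C$, the monotone operator $A+N_C$ contains the maximal monotone operator $I+N_C$. This gives i). By construction $y_n=(I+\lambda_nA)^{-1}x_{n-1}$, which gives ii). ∎

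This example satisfies all the hypotheses of the ergodic theorem of [5], as well as $(H_4^*)$ and (b). Its semigroup is $U(t)v=e^{-t}v$, so (5) fails. The only assumption of Theorem 3.4 that it violates is the bound in $(H_2^*)$.

We do not know whether $(H_4^*)$ can be replaced by $(H_4)$ in Theorem 3.4, or whether the theorem holds without any of (a), (b), (c).

### 5.2. Barycenter

Let $B_1,B_2$ be maximal monotone on a Hilbert space $X$. On $\mathcal H=X\times X$, take $M=1$ and
$$A(x^1,x^2)=B_1x^1\times B_2x^2,\qquad\Psi(x^1,x^2)=\tfrac12\|x^1-x^2\|^2 .$$
Then $\Psi=d^2$. With $\{\lambda_n\}\in\ell^2\setminus\ell^1$ and $\beta_n=1/\lambda_n$, algorithm (3) is the parallel method of [5, Section 4.2], and $(H_4^*)$ and (b) hold.

Suppose that $B_1+B_2$ has a zero and that the cone generated by $D(B_1)-D(B_2)$ is a closed subspace. Then $E$ is a closed subspace, and the results of Section 4 apply. The averages converge strongly if $B_1+B_2$ is odd. The iterates converge strongly if $B_1+B_2$ is strongly monotone, whereas strong monotonicity of $A$ requires it of both $B_1$ and $B_2$.

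### 5.3. Optimal control of linear systems

Let $\Omega\subset\mathbb R^N$ be open and bounded. Take $\mathcal H=H_0^1(\Omega)\times L^2(\Omega)$ and
$$C=\{(y,u):-\Delta y=u\},\qquad\Psi(y,u)=\|\Delta y+u\|_{L^2}^2,$$
with $\Psi=+\infty$ when $\Delta y\notin L^2(\Omega)$. It is shown in [5, Section 4.3] that $\Psi\ge\frac\theta2d^2$ for some $\theta>0$.

Let $\Phi$ be a continuous convex quadratic cost that attains its minimum on $C$, and take $A=\nabla\Phi$. Assume $\{\lambda_n\}\in\ell^2\setminus\ell^1$ and $\sum\lambda_n/\beta_n<\infty$. Then $E=\mathcal H$, and $(\mathbf H^*)$ and (a) hold. By Theorem 4.3 iii), both algorithms converge strongly in $H_0^1(\Omega)\times L^2(\Omega)$ to an optimal pair. This includes the cost $\frac12\|y-y_d\|_{L^2}^2$, which has no control term, whenever an optimal pair exists.

## 6. STABILITY AND ROBUSTNESS

Let $W_n$ be the map $x_{n-1}\mapsto x_n$ defined by (3), or by (2) when $T_{\beta_n}$ is maximal. It is nonexpansive on $\mathcal H$.

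**Proposition 6.1.** *Under their respective assumptions, Theorems 3.4, 4.2, 4.3 and 4.4 remain valid for every sequence such that $\|x_n-W_nx_{n-1}\|\le\varepsilon_n$ with $\sum\varepsilon_n<\infty$.*

*Proof.* As in [5, Section 5.2], nonexpansiveness keeps the sequence within $\sum_{n>k}\varepsilon_n$ of the exact run started from $x_k$ at index $k$. That run is shadowed, and the bound tends to $0$ as $k\to\infty$. So the inexact sequence is shadowed. The conclusions of the four theorems were derived from this property alone. ∎

## REFERENCES

[1] Alvarez F. and Peypouquet J., Asymptotic equivalence and Kobayashi-type estimates for nonautonomous monotone operators in Banach spaces, *Discrete Contin. Dyn. Syst.*, **25** (2009), 1109-1128.

[2] Alvarez F. and Peypouquet J., Asymptotic almost-equivalence of abstract evolution systems, arXiv:0904.2157.

[3] Attouch H., Cabot A. and Czarnecki M.-O., Asymptotic behavior of nonautonomous monotone and subgradient evolution equations, *Trans. Amer. Math. Soc.*, **370** (2018), 755-790.

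[4] Attouch H. and Czarnecki M.-O., Asymptotic behavior of coupled dynamical systems with multiscale aspects, *J. Differential Equations*, **248** (2010), 1315-1344.

[5] Attouch H., Czarnecki M.-O. and Peypouquet J., Prox-penalization and splitting methods for constrained variational problems, *SIAM J. Optim.*, **21** (2011), 149-173. Section numbers refer to the preprint of March 2010.

[6] Attouch H., Riahi H. and Théra M., Somme ponctuelle d'opérateurs maximaux monotones, *Serdica Math. J.*, **22** (1996).

[7] Baillon J.-B., Quelques propriétés de convergence asymptotique pour les semi-groupes de contractions impaires, *C. R. Acad. Sci. Paris*, **283** (1976), A75-A78.

[8] Baillon J.-B. and Brézis H., Une remarque sur le comportement asymptotique des semigroupes non linéaires, *Houston J. Math.*, **2** (1976), 5-7.

[9] Banert S. and Boţ R. I., Backward penalty schemes for monotone inclusion problems, *J. Optim. Theory Appl.*, **166** (2015), 930-948.

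[10] Bauschke H. H. and Combettes P. L., *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[11] Boţ R. I., Chenchene E., Csetnek E. R. and Hulett D. A., Accelerating diagonal methods for bilevel optimization: unified convergence via continuous-time dynamics, arXiv:2505.14389.

[12] Boţ R. I. and Csetnek E. R., Forward-backward and Tseng's type penalty schemes for monotone inclusion problems, *Set-Valued Var. Anal.*, **22** (2014), 313-331.

[13] Brézis H., *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.

[14] Brézis H. and Haraux A., Image d'une somme d'opérateurs monotones et applications, *Israel J. Math.*, **23** (1976), 165-186.

[15] Brézis H. and Lions P.-L., Produits infinis de résolvantes, *Israel J. Math.*, **29** (1978), 329-345.

[16] Bruck R. E., Asymptotic convergence of nonlinear contraction semigroups in Hilbert space, *J. Funct. Anal.*, **18** (1975), 15-26.

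[17] Contreras A. and Peypouquet J., Forward-backward approximation of evolution equations in finite and infinite horizon, arXiv:1912.06225.

[18] Czarnecki M.-O., Noun N. and Peypouquet J., Splitting forward-backward penalty scheme for constrained variational problems, *J. Convex Anal.*, **23** (2016), 531-565.

[19] Güler O., On the convergence of the proximal point algorithm for convex minimization, *SIAM J. Control Optim.*, **29** (1991), 403-419.

[20] Hundal H., An alternating projection that does not converge in norm, *Nonlinear Anal.*, **57** (2004), 35-61.

[21] Kobayashi Y., Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups, *J. Math. Soc. Japan*, **27** (1975), 640-665.

[22] Miyadera I. and Kobayasi K., On the asymptotic behaviour of almost-orbits of nonlinear contraction semigroups in Banach spaces, *Nonlinear Anal.*, **6** (1982), 349-365.

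[23] Passty G., Ergodic convergence to a zero of the sum of monotone operators in Hilbert space, *J. Math. Anal. Appl.*, **72** (1979), 383-390.

[24] Passty G., Preservation of the asymptotic behavior of a nonlinear contraction semigroup by backward differencing, *Houston J. Math.*, **7** (1981), 103-110.

[25] Peypouquet J. and Sorin S., Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time, *J. Convex Anal.*, **17** (2010), 1113-1163.

[26] Pischke N., Weak convergence of the stochastic proximal point method in metric spaces, arXiv:2605.20805.

[27] Qu S., Staudigl M. and Peypouquet J., Asymptotic behavior of penalty dynamics for constrained variational inequalities, arXiv:2503.03902.

[28] Sugimoto T. and Koizumi M., On the asymptotic behaviour of a nonlinear contraction semigroup and the resolvent iteration, *Proc. Japan Acad. Ser. A*, **59** (1983), 238-240.
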